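\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}\allowdisplaybreaks[1]
\newtheorem{thm}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cG}{\mathcal G}

\begin{document}
\begin{frontmatter}
\title{A Tracy--Widom Wilks Phenomenon for Model Identification in Locally Stationary Varying-Coefficient Additive Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A varying-coefficient additive model describes a time-varying regression by a sum of products $\alpha_k(u)\beta_k(x_k)$. The first question in identifying such a model is whether a given product is present. Under the null hypothesis the factors are not identified, and chi-square theory fails. We show that a Wilks phenomenon holds nevertheless. For spline spaces of comparable dimensions $K$ and $L$, the likelihood ratio statistics of the absent terms, centered at $(\sqrt K+\sqrt L)^2$ and rescaled, converge to independent Tracy--Widom variables. Neither the limit nor the normalization depends on the nonstationary design, the other components or the error law. The result rests on a general theorem: for Gaussian matrices with \emph{any} covariance of bounded condition number, the likelihood ratio statistic for a rank-one mean has the same limit as under white noise. As consequences, we find the exact penalty threshold for consistent selection of terms, and the null limit of the test for multiplicative interaction in unbalanced two-way layouts.
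\end{abstract}
\end{frontmatter}

\section{Introduction}

Regression relationships in long time series seldom stay fixed. Locally stationary processes \cite{Dahlhaus} allow the law of the data to drift with the rescaled time $u=t/T$, and Vogt \cite{Vogt} developed nonparametric regression for them. To keep all unknown functions univariate, Hu, Huang and You \cite{HHY} adopted the varying-coefficient additive model of Zhang and Wang \cite{ZW}. With constant error variance it reads
\begin{equation}\label{model}
Y_{t,T}=\alpha_0(t/T)+\sum_{k=1}^p\alpha_k(t/T)\beta_k\big(X^{(k)}_{t,T}\big)+\sigma\varepsilon_t,\qquad t=1,\dots,T.
\end{equation}
They studied spline estimators and a penalized search for constant $\alpha_k$ and linear $\beta_k$. Their theory concerns rates and selection consistency. It does not attach a significance level to a term.

For varying-coefficient models and for additive models, significance is assessed by generalized likelihood ratios \cite{FZZ,FJ,Chatla}. These are useful because of the \emph{Wilks phenomenon}: the null law is asymptotically a scaled chi-square law free of nuisance parameters. In \eqref{model}, however, the hypothesis $\alpha_k\beta_k=0$ is a singular point of the parameter space. At such a point the statistic is the squared length of the projection of a Gaussian vector on a cone, and its law generally depends on the information matrix \cite{Drton}. Here the cone consists of rank-one matrices. The information matrix depends on the drifting design density and on all the other terms.

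The classical solvable case is that of an information matrix which is a Kronecker product. The statistic is then the largest eigenvalue of a Wishart matrix. This is how Johnson and Graybill \cite{JG} treated multiplicative interaction in a balanced layout; see also \cite{FP}. Johnstone \cite{Johnstone} proved that this eigenvalue has a Tracy--Widom limit. Such limits are also known for Gram matrices with a variance profile \cite{DY} and for Hermitian matrices with decaying correlations \cite{AEKS}, with normalizations that depend on the covariance. Landa, Zhang and Kluger \cite{LZK} showed that row and column scaling restores the Marchenko--Pastur law for independent entries. All these results concern eigenvalues. For general information, the likelihood ratio is instead the value of a nonconvex weighted low-rank problem, and we know of no published limit law for it.

In this paper we determine that law. For every information matrix of bounded condition number, the statistic has the same Tracy--Widom limit, centering and scale as in the balanced case. No independence, sparsity, smoothness or tensor structure is assumed. Several absent terms contribute additively and independently, even when their scores are correlated. For model \eqref{model}, this gives tests whose critical values depend only on the spline dimensions.

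The proof has three parts. Operator scaling \cite{Gurvits} gives coordinates in which the largest singular value of the score has the white-noise limit. A variational inequality then shows that, to first order, nothing is gained by moving towards directions of low information. Finally, a bound on quartic forms in the leading singular vectors carries this inequality down to the Tracy--Widom scale.

Section 2 defines the spline fits, and Section 3 the identification procedures. Section 4 discusses implementation. Section 5 states the results, and Section 6 applies them to two-way layouts. Assumptions and proofs are in the Appendix.

\section{Model Estimation}

Let the covariate vector $\mathbf X_{t,T}$ take values in $[0,1]^p$. Since $\alpha_0$ absorbs multiples of $\alpha_k$, we may take $\int_0^1\beta_k=0$. Let $\mathcal A$ be a spline space of dimension $K$ on $[0,1]$. Let $\mathcal B$ consist of the functions with zero integral in a spline space of dimension $L+1$. For $S\subseteq\{1,\dots,p\}$, define
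\[
\mathcal M_S=\Big\{a_0(u)+\sum_{k\in S}a_k(u)b_k(x_k):\ a_0,a_k\in\mathcal A,\ b_k\in\mathcal B\Big\},
\]
\[
RSS_S=\inf_{m\in\mathcal M_S}\sum_{t=1}^T\{Y_{t,T}-m(t/T,\mathbf X_{t,T})\}^2 .
\]
Steps II and III of \cite{HHY} are essentially the two alternating steps for this least squares problem. Each term adds $K+L-1$ free parameters. We write $S_0$ for the set of terms that are truly present.

\section{Model Identification}

The generalized likelihood ratio statistic for the $k$th term is
\[
\Lambda_k=T\log\big(RSS_{\{1,\dots,p\}\setminus\{k\}}/RSS_{\{1,\dots,p\}}\big).
\]
The other terms may be present or absent. Put
\[
\mu_{K,L}=(\sqrt K+\sqrt L)^2,\qquad \sigma_{K,L}=(\sqrt K+\sqrt L)(K^{-1/2}+L^{-1/2})^{1/3},
\]
and let $F_1$ be the Tracy--Widom distribution function for real matrices. We consider two procedures.
\begin{itemize}
\item \emph{Testing.} Declare term $k$ present if $(\Lambda_k-\mu_{K,L})/\sigma_{K,L}$ exceeds the chosen upper quantile of $F_1$.
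\item \emph{Selection.} For a penalty $\pi_T\ge0$ per term, let $\hat S$ minimize $T\log RSS_S+\pi_T|S|$. AIC corresponds to $\pi_T=2(K+L-1)$.
\end{itemize}

\section{Implementation Issues}

The $0.90$, $0.95$ and $0.99$ quantiles of $F_1$ are approximately $0.45$, $0.98$ and $2.02$. No design density or long-run variance has to be estimated. For a Lipschitz locally stationary density and components of smoothness $r\ge2$, the assumptions allow $K\asymp L\asymp T^{1/(2r+1)}$. The knots used for optimal estimation can therefore also be used for testing. The results concern the global infima $RSS_S$; we do not prove that alternating least squares attains them.

\section{Asymptotic Results}

\subsection{Asymptotic results for Gaussian rank-one fits}

Let $Z=(Z_1,\dots,Z_q)$ be jointly Gaussian centered $K\times L$ matrices, and let $\Sigma$ be the covariance matrix of all $qKL$ entries. For $S\subseteq\{1,\dots,q\}$, let
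\[
J_S=\max\big\{2\langle Z,\theta\rangle-\langle\theta,\Sigma\theta\rangle:\ \operatorname{rank}\theta_k\le1\ (k\in S),\ \theta_k=0\ (k\notin S)\big\}.
\]
This is twice the log likelihood ratio in a Gaussian experiment with score $Z$ and information $\Sigma$. A \emph{Wishart root} is a variable $\ell$ distributed as the squared operator norm of a $K\times L$ standard Gaussian matrix. By \cite{Johnstone}, $(\ell-\mu_{K,L})/\sigma_{K,L}$ converges in law to $F_1$ when $K\asymp L\to\infty$. Note that $\sigma_{K,L}\asymp K^{1/3}$.

\begin{thm}\label{gauss}
Let $q$ be fixed, let $K\asymp L\to\infty$, and let the condition number of $\Sigma$ be bounded. On an extension of the probability space there are independent Wishart roots $\ell_1,\dots,\ell_q$ such that, uniformly in $\Sigma$,
\[
J_S=\sum_{k\in S}\ell_k+O_p(K^{0.31})\qquad\text{for all }S\subseteq\{1,\dots,q\}.
\]
\end{thm}

{\bf Remark 1:} The proof also identifies the statistic. With the deterministic matrices $A_k,B_k$ of Lemma \ref{balance}, one may replace $\ell_k$ by the squared largest singular value of $A_kZ_kB_k$. Thus $q$ singular value decompositions solve the nonconvex problem up to an error smaller than its fluctuations.

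\subsection{Asymptotic results of model identification}

\begin{thm}\label{wilks}
Under Assumptions (A1)--(A5), on an extension of the probability space there are independent Wishart roots $\ell_k$, $k\notin S_0$, such that
\[
T\log(RSS_S/RSS_{S'})=\sum_{k\in S'\setminus S}\ell_k+o_p(K^{1/3})\qquad\text{whenever }S_0\subseteq S\subseteq S'.
\]
In particular, for all real $v_k$,
\[
P\Big(\frac{\Lambda_k-\mu_{K,L}}{\sigma_{K,L}}\le v_k\text{ for all }k\notin S_0\Big)\longrightarrow\prod_{k\notin S_0}F_1(v_k).
\]
If $S\not\supseteq S_0$, then $\log(RSS_S/RSS_{S_0})$ exceeds a positive constant with probability tending to one.
\end{thm}

{\bf Remark 2:} The test of Section 3 is therefore consistent and has asymptotically exact level. Calibration by $\chi^2_{K+L-1}$ rejects a true null with probability tending to one, because it misses $2\sqrt{KL}$ in the centering.

\begin{thm}\label{select}
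Under the assumptions of Theorem \ref{wilks}, suppose that $\pi_T=o(T)$ and $(\pi_T-\mu_{K,L})/\sigma_{K,L}\to v\in[-\infty,\infty]$. Then $P(\hat S\supseteq S_0)\to1$, and $|\hat S\setminus S_0|$ converges in law to the binomial distribution with parameters $p-|S_0|$ and $1-F_1(v)$.
\end{thm}

{\bf Remark 3:} For AIC, $\pi_T-\mu_{K,L}=(\sqrt K-\sqrt L)^2-2$. So AIC is consistent if $K/L$ stays away from one. With the same number of knots for all functions, as recommended in \cite{HHY}, AIC is exactly critical. It then retains each absent term independently, with limiting probability $1-F_1(0)\approx0.168$.

\section{An Example}

Consider a $(K+1)\times(L+1)$ layout with $K\asymp L\to\infty$. Cell $(i,j)$ contains $n_{ij}\ge1$ independent normal observations with mean $\mu_i+\nu_j+a_ib_j$ and unknown common variance $\sigma^2$. Suppose only that $\max n_{ij}/\min n_{ij}$ is bounded. We test additivity.

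The vectors $a,b$ may be centered. After the main effects are profiled out, the information is a Schur complement of $\diag(n_{ij})/\sigma^2$ in an orthonormal basis, so its condition number is bounded. Under additivity, $(RSS_0-RSS_1)/\sigma^2$ is thus the variable $J_{\{1\}}$ of Theorem \ref{gauss}. Also $RSS_0/n=\sigma^2\{1+O_p(1/K)\}$, where $n=\sum n_{ij}$. Hence
\[
\{n\log(RSS_0/RSS_1)-\mu_{K,L}\}/\sigma_{K,L}
\]
converges in law to $F_1$. The calibration of \cite{JG} remains asymptotically valid under every such pattern of imbalance.

\appendix
\section{Appendix}
\subsection{Assumption Sets}

Throughout, $c$ and $C$ are positive constants that may change from line to line. The number $p$, the component functions, $\sigma>0$ and the error law are fixed.
\begin{itemize}
\item[(A1)] $\mathbf X_{t,T}$ has a density $f_{t,T}$ with $c\le f_{t,T}\le C$ on $[0,1]^p$.
\item[(A2)] The strong mixing coefficient of $\{\mathbf X_{t,T}\}$ at lag $j$ is at most $Ce^{-cj}$.
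\item[(A3)] The $\varepsilon_t$ are iid and independent of the covariate process. They have mean zero, variance one and finite moments of all orders.
\item[(A4)] The component functions have Lipschitz derivatives of order $r-1$, for an integer $r\ge2$. The splines have fixed order at least $r$ and simple knots with bounded global mesh ratio, and $K\asymp L$.
\item[(A5)] $K\le T^{3/10-c}$, and one of the following holds:
\begin{itemize}
\item[(a)] $T=o(K^{2r-1/3})$;
\item[(b)] $T=o(K^{2r+5/3})$, and $\sup_x|f_{t,T}(x)-f(t/T,x)|\le C/T$ for a Lipschitz function $f$ on $[0,1]^{p+1}$.
\end{itemize}
\end{itemize}

{\bf Remark 4:} Condition (A5)(b) is local stationarity at the level of densities, and it is used only for the spline bias. Under (A5)(a), the density may vary arbitrarily in time and space within the bounds (A1). Unlike \cite{HHY}, we assume a constant error variance. Assumption (A3) excludes lagged responses as covariates.

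\subsection{Proofs for Main Theorems}

We first prove five lemmas for Theorem \ref{gauss}. Until the proof of Theorem \ref{wilks}, symbols are unrelated to the regression model.

By transposition and scaling, assume that $K\le L$ and $cI\preceq\Sigma\preceq CI$. Put $N=L$, $\kappa=K/L$ and $E_\pm=1\pm\sqrt\kappa$. The Euclidean, operator, Frobenius and nuclear norms are $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. The letter $\Gamma$ denotes a matrix of independent standard normal variables. We write $\xi\prec\zeta$ if $P(|\xi|>N^\epsilon\zeta)\le N^{-b}$ for all $\epsilon,b>0$ and large $N$. The \emph{symmetrization} of a matrix $H$ is $\big(\begin{smallmatrix}0&H\\H^\top&0\end{smallmatrix}\big)$.

Besides standard Gaussian and matrix concentration inequalities, we use three published results.

\begin{itemize}
\item[(F1)] (\cite[Theorems 2.1 and 2.8, Lemma 2.4]{BBH}; the lemma is due to Lehner.) Let $\cH$ be a centered symmetric Gaussian matrix of size $O(N)$ whose entries have a covariance matrix of norm $O(1/N)$. Let $A$ be deterministic and symmetric, and let $\cH_{\rm free}$ be the associated free semicircular model. With probability at least $1-e^{-u^2}$, the spectrum of $A+\cH$ lies within $C(N^{-1/4}\log N+N^{-1/2}u)$ of that of $A+\cH_{\rm free}$. For every positive definite $M$, the latter spectrum is bounded above by $\lambda_{\max}(A+M^{-1}+\E\cH M\cH)$. Moreover,
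\[
\|\E(A+\cH-z)^{-1}-M(z)\|\le CN^{-1}(\operatorname{Im}z)^{-5}.
\]
Here $M(z)$, the matrix Stieltjes transform of the free model, is the unique solution of $-M^{-1}=z-A+\E\cH M\cH$ with positive imaginary part.

\item[(F2)] (Meyer's inequality \cite[Section 1.5]{Nualart}.) For a vector field $F$ of a standard Gaussian vector $g$, put $\delta(F)=\langle g,F\rangle-\operatorname{div}F$. If $|F|\le1$ and $\|\nabla F\|_F\le1$, then $\|\delta(F)\|_{L^b}\le C_b$ for every $b<\infty$, in every dimension.

\item[(F3)] (Bakry--\'Emery, Otto--Villani and Aida--Stroock; see \cite{BGL,AS}.) Let $\mu\propto e^{-V}$ on a compact connected Riemannian manifold, with $\mathrm{Ric}+\nabla^2V\succeq cN$. Then, for $b\ge2$,
\[
\operatorname{Var}_\mu f\le CN^{-1}\E_\mu|\nabla f|^2,\qquad
\|f\|_{L^b}\le\|f\|_{L^2}+C\sqrt{b/N}\,\|\nabla f\|_{L^b}.
\]
The quadratic Wasserstein distance from any $\mu'$ to $\mu$ is at most $CN^{-1}\sup|\nabla\log(d\mu'/d\mu)|$. The group $SO(j)$ with the Frobenius metric has $\mathrm{Ric}=(j-2)/4$.
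\end{itemize}

Call $Z_k$ \emph{balanced} if $\E Z_kZ_k^\top=LI$ and $\E Z_k^\top Z_k=KI$. The first lemma is the elementary case of operator scaling \cite{Gurvits}.

\begin{lemma}\label{balance}
There are deterministic positive definite $A_k,B_k$, with eigenvalues in $[c,C]$, such that $A_kZ_kB_k$ is balanced.
\end{lemma}
\begin{proof}
For $P\succeq0$ with $\Tr P=K$, put $Q=K(\E Z_k^\top PZ_k)^{-1}$ and $P'=L(\E Z_kQZ_k^\top)^{-1}$. Both have eigenvalues in $[c,C]$. Brouwer's theorem gives $P$ with $P'=\gamma P$ for a scalar $\gamma$. The two definitions show that $\E\Tr(PZ_kQZ_k^\top)$ equals both $KL$ and $KL/\gamma$. So $\gamma=1$, and we take $A_k=P^{1/2}$ and $B_k=Q^{1/2}$.
\end{proof}

This change of coordinates preserves every $J_S$, so from now on all $Z_k$ are balanced. Fix a constant $t\in(0,1/2)$ with $\Sigma\succeq2tI$. We can write
\begin{equation}\label{split}
H_k:=Z_k/\sqrt N=X_k+\sqrt{t/N}\,\Gamma_k,
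\end{equation}
where the $\Gamma_k$ are independent of each other and of $X=(X_k)$. Each $\sqrt{N/(1-t)}X_k$ is again balanced, with covariance between $cI$ and $CI$.

Let $\cZ$ be the direct sum of the symmetrizations of the $Z_k$. It acts on vectors $x=(x_k)_{k\le q}$ with $x_k=(a_k,b_k)\in\mathbb R^K\times\mathbb R^L$. We call the $2q$ groups of coordinates \emph{blocks}, and the blocks of $a_k$ and $b_k$ \emph{partners}. Put $\cH=\cZ/\sqrt N=\bigoplus_k\cH_k$ and
\[
\cS(M)=\E\cZ M\cZ,\qquad Q(w,x;y,z)=\E(w^\top\cZ x)(y^\top\cZ z)=w^\top\cS(xz^\top)y .
\]
Abbreviate $Q(x,x;x,x)$ to $Q(x)$. Let $\cS_0,Q_0$ be these objects for $\Sigma=I$, and put $\cW=\cS-\cS_0$ and $W=Q-Q_0$. The maps $\cS,\cS_0,\cW$ are self-adjoint. By balance, $\cW$ annihilates every block scalar matrix.

The form $Q$ is a bounded bilinear form in $w\otimes x$ and $y\otimes z$. Hence, for unit $x,y$,
\begin{equation}\label{basic}
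\begin{gathered}
\|Q(\cdot,\cdot;x,y)\|_F\le C,\qquad\|Q(\cdot,\cdot;\cdot,x)\|_F\le C\sqrt N,\qquad\|Q\|_F\le CN,\\
\|\cS(M)\|\le C\|M\|_1,\qquad \E\|\cS(\Gamma)\|^2\le CN\log N.
\end{gathered}
\end{equation}
The last bound follows from the second by the matrix Khintchine inequality. All these bounds also hold for $Q_0,\cS_0$ and for $W,\cW$.

The next lemma is a local law. Its proof combines (F1) with subordination \cite{Biane} and the usual continuity argument \cite{EY}. Let $\rho$ be the Marchenko--Pastur law for singular values. Its support is $[E_-,E_+]$, and its density vanishes like a square root at $E_+$.

\begin{lemma}\label{local}
Outside an event of superpolynomially small probability, all singular values of $H_k$ lie within $o(1)$ of $[E_-,E_+]$. Let $\Pi(E)$ be the spectral projection of $\cH_k$ on $(E,\infty)$. There are deterministic block scalar matrices $\bar\Pi(E)$ with trace $K\rho(E,\infty)$ such that, for deterministic $V$ with $\|V\|\le1$,
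\[
\sup_{E\ge E_-}|\Tr V\{\Pi(E)-\bar\Pi(E)\}|\prec1.
\]
\end{lemma}
\begin{proof}
Drop the index $k$. Put $G=(\cH-z)^{-1}$ and $\eta=\operatorname{Im}z$. By balance, the solution in (F1) is block scalar whenever $A$ is. For $A=0$ it is $\diag(m_1,m_2)$, where
\[
1+zm_1+m_1m_2=0,\qquad1+zm_2+\kappa m_1m_2=0 .
\]
For $A=\diag(I_K,0)$, the free spectrum lies in $\{0\}\cup\{\lambda:\lambda(\lambda-1)\in[E_-^2,E_+^2]\}$. Each singular value $s$ of $H$ gives an eigenvalue $\lambda\ge1$ of $A+\cH$ with $\lambda(\lambda-1)=s^2$. This proves the first claim. For bounded $z$, (F1) and Gaussian concentration also give
\begin{equation}\label{global}
\Tr V\{G-\diag(m_1,m_2)\}\prec\eta^{-5}.
\end{equation}
Both facts apply to $X/\sqrt{\bar t}$, where $\bar t=1-t$. Below, uniformity in scalar parameters follows from nets of polynomial size.

\emph{Step 1: the resolvent of $X$.} Let $\cX$ be the symmetrization of $X$. Call $\omega=\diag(\omega_1I_K,\omega_2I_L)$ \emph{regular} if $\|\omega\|\le C$, $|\omega_2|\ge c$, and $\xi=\omega_1\omega_2$ is at distance at least $c$ from $[\bar tE_-^2,\bar tE_+^2]$. With $\mathcal R=(XX^\top-\xi)^{-1}$, the blocks of $(\cX-\omega)^{-1}$ are
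\[
\omega_2\mathcal R,\qquad\mathcal RX,\qquad X^\top\mathcal R,\qquad(X^\top\mathcal RX-I)/\omega_2 .
\]
So this inverse is bounded for regular $\omega$.

Test $\mathcal R$, $\mathcal RX$ or $X^\top\mathcal RX$ against a bounded deterministic matrix. The trace differs from its free value by an analytic function of $\xi$. This function is $O(N)$, and it is $\prec|\operatorname{Im}\xi|^{-6}$ by \eqref{global}. It is therefore $\prec1$: on a disc with real center $\xi_0$ and small fixed radius $r$, multiply it by $\{(\xi-\xi_0)^2-r^2\}^6$ and use the maximum principle. Thus
\begin{equation}\label{Xlaw}
\Tr V\{(\cX-\omega)^{-1}-\diag(\mu_1,\mu_2)\}\prec1
\end{equation}
for regular $\omega$. The free values $\mu_i(\omega)$ are bounded and satisfy $1+\omega_1\mu_1+\bar t\mu_1\mu_2=0$.

\emph{Step 2: the Gaussian component.} Let $g,h$ be the normalized traces of the two diagonal blocks of $G$. Then $1+zh=\kappa(1+zg)$. Hence $h-m_2=\kappa(g-m_1)$ and $\operatorname{Im}h\ge\kappa\operatorname{Im}g$. Put
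\[
\hat\omega=\diag(z+th,\ z+t\kappa g),\qquad R=1+\|G\|_F^2/N=1+(\kappa\operatorname{Im}g+\operatorname{Im}h)/\eta .
\]
Condition on $X$, and write $\Tr V(\cH-\cX)G=\langle\Gamma,F\rangle$, where $F_{ij}=\sqrt{t/N}\{(GV)_{i,K+j}+(GV)_{K+j,i}\}$. Differentiating the resolvent gives
\[
\Tr V\{I-(\cX-\hat\omega)G\}=\delta(F)+O(R),
\]
together with $|F|\le C\sqrt R$, $\|\nabla F\|_F\le CR$ and $|\nabla R|\le CR^{3/2}$. So $F/R$ and its derivative are bounded, and $\delta(F)/R=\delta(F/R)+O(1)$. By (F2), the displayed trace is $\prec R$.

Apply this with $V(\cX-\omega)^{-1}$ in place of $V$, uniformly over regular $\omega$. Whenever $\hat\omega$ is regular we may set $\omega=\hat\omega$, and \eqref{Xlaw} gives
\begin{equation}\label{subord}
\Tr V\{G-\diag(\mu_1(\hat\omega),\mu_2(\hat\omega))\}\prec R .
\end{equation}

\emph{Step 3: continuity.} Let $E_-\le\operatorname{Re}z\le3$ and $N^{-1+\epsilon}\le\eta\le1$. Taking imaginary parts in the equations for $-1/m_i$ gives $\kappa|m_1m_2|^2\le1$ and $\kappa|m_1|^2\le1$. Also $|m_2|=|\kappa m_1-(1-\kappa)/z|\le3$. At $(g,h)=(m_1,m_2)$, with $w=\bar t\sqrt\kappa\,m_1m_2$, we have
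\[
\hat\omega_2m_2=-1-\sqrt\kappa\,w,\qquad\hat\omega_1\hat\omega_2=\bar t\{1+\kappa+\sqrt\kappa(w+1/w)\}.
\]
Since $|w|\le\bar t<1$, the matrix $\hat\omega$ is regular as long as $|g-m_1|\le c$. In that case \eqref{subord} and the equation for $\mu_1,\mu_2$ yield
\[
(g-m_1)(z+h+\kappa m_1)=1+zg+gh\prec R/N .
\]
The second factor has imaginary part at least $\eta R/2$. Hence $g-m_1\prec(N\eta)^{-1}$. The condition $|g-m_1|\le c$ holds at $\eta=1$ by \eqref{global}, so by continuity it holds throughout. Now $R\le C/\eta$, and \eqref{subord} improves the bound in \eqref{global} to $\eta^{-1}$.

Finally, it suffices to treat $V\succeq0$. Let a positive measure have Stieltjes transform $\varphi$. Pleijel's formula says that its mass on $(E,3)$ equals $\pi^{-1}\operatorname{Im}\int\varphi(z)\,dz$ along a path from $E+i\eta_0$ to $3+i\eta_0$, up to $C\eta_0$ times the values of $|\varphi|$ at the endpoints. Take $\eta_0=N^{-1+\epsilon}$ and the polygonal path through $E+i$ and $3+i$. Since $\epsilon$ is arbitrary, the lemma follows.
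\end{proof}

Let $s_{k,1}\ge s_{k,2}\ge\cdots$ be the singular values of $H_k$. Let $u_{k,i}$ be the corresponding unit eigenvectors of $\cH_k$, with independent random signs.

\begin{lemma}\label{fibre}
There are independent Wishart roots $\ell_k$ with $\|Z_k\|^2=\ell_k+O_p(N^\epsilon)$ for every $\epsilon>0$. Moreover, there are a constant $\vartheta>0$ and a $\sigma$-field containing the singular values with the following property. With probability tending to one, the conditional law $\mu$ of $(u_{k,i}:k\le q,\ i<\lfloor\vartheta N\rfloor)$ satisfies:
\begin{itemize}
\item[(i)] it is invariant under a sign change of any one vector;
\item[(ii)] the variance and moment inequalities of (F3) hold, with Euclidean gradients;
\item[(iii)] exchanging $u_{k,i}$ and $u_{k,j}$, or rotating them in their plane, moves $\mu$ by at most $C|s_{k,i}-s_{k,j}|$ in quadratic Wasserstein distance.
\end{itemize}
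\end{lemma}
\begin{proof}
Let $X_k^0$ have the singular vectors of $X_k$ and the singular values of $\sqrt{(1-t)/N}\,\Gamma_k'$, with new independent $\Gamma_k'$. Put $H_k^0=X_k^0+\sqrt{t/N}\,\Gamma_k$. Up to left and right rotations, the pairs $(X_k^0,H_k^0)$ are independent and distributed as in the case $\Sigma=I$. So the variables $\ell_k=N\|H_k^0\|^2$ are independent Wishart roots. Lemma \ref{local}, applied to the counting functions of the singular values of $X_k$ and $X^0_k$, gives
\begin{equation}\label{close}
\|X_k-X_k^0\|_1\prec1,\qquad\|X_k-X_k^0\|=o_p(1).
\end{equation}

Fix $k$, drop it from the notation, and put $j=\lfloor\vartheta N\rfloor$. Let $O\in SO(j)$ rotate the first $j$ left singular vectors among themselves, and the first $j$ right singular vectors in the same way. In singular value coordinates this action preserves Lebesgue measure. Given $X$ and $X^0$, the density of $H$ is proportional to $\exp\{-N\|H-X\|_F^2/(2t)\}$. Conditionally also on the orbit, $O$ therefore has Haar density proportional to
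\[
\exp\{(N/t)\Tr(O^\top BO\,D_s)\},\qquad D_s=\diag(s_1,\dots,s_j),\quad B=U^\top\cX U,
\]
where $U=(u_1,\dots,u_j)$ is taken at a representative of the orbit. Subtracting multiples of $I$ from $B$ and $D_s$ does not change this law. We claim that, with probability tending to one,
\begin{equation}\label{spread}
\|D_s-E_+I\|\le C\vartheta^{2/3},\qquad\|B-(1-t)E_+I\|\le C\vartheta^{1/2},
\end{equation}
where $C$ does not depend on $\vartheta$.

The first bound follows from Lemma \ref{local}. For the second, note that up to rotations
\[
X^0=(1-t)H^0+\sqrt{t(1-t)/N}\,\Gamma''
\]
with $\Gamma''$ independent of $H^0$. So the bound holds for the compression of $\cX^0$ to the first $2j$ eigenvectors of $\cH^0$. The $j$th and $2j$th eigenvalues are separated by a positive constant. By \eqref{close} and the Davis--Kahan theorem, every unit vector in the span of $U$ is within $o_p(1)$ of the span of those $2j$ eigenvectors. This proves \eqref{spread}, for both $H$ and $H^0$.

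By \eqref{spread}, the Hessian of the log density has norm at most $CN\vartheta^{7/6}$. The Ricci curvature is $(j-2)/4\sim\vartheta N/4$. So (F3) applies for small fixed $\vartheta$, and it also applies to the product over $k$. This is (ii). Property (i) follows by changing the sign of $u_j$ together with that of the given vector. The law of $OR$ has the same form as that of $O$, with $R^\top D_sR$ in place of $D_s$. The gradient of the log density ratio is at most $CN\|R^\top D_sR-D_s\|_F$, which gives (iii).

Properties (i) and (ii) imply $\|\E_\mu u_1u_1^\top\|\le C/N$. Since
\[
\|H\|-\|H^0\|\le u_1^\top(\cX-\cX^0)u_1,
\]
\eqref{close} bounds this difference above by $O_p(N^{-1+\epsilon})$. The same argument with $H$ and $H^0$ exchanged completes the proof.
\end{proof}

Put $\lambda_k=\|H_k\|$ and $\mathcal L=\bigoplus_k(\lambda_kI-\cH_k)\succeq0$. By Lemma \ref{fibre}, $\lambda_k=E_++O_p(N^{-2/3})$. Let $\mathcal E_\tau$ be the span of the eigenvectors of $\mathcal L$ with eigenvalue at most $\tau$. The next lemma is a quartic analogue, uniform over subspaces, of eigenstate thermalization \cite{CES}.

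\begin{lemma}\label{quartic}
Let $\epsilon>0$ and $\tau_0=N^{-7/15}$. With probability tending to one,
\[
|W(w,x;y,z)|\le N^\epsilon(\tau\tau')^{3/4}
\]
for all $\tau'\ge\tau\ge\tau_0$ and all unit vectors $w\in\mathcal E_{\tau'}$ and $x,y,z\in\mathcal E_\tau$.
\end{lemma}
\begin{proof}
Use a single index $i$ for $(k,i)$, and let $d_i$ be the eigenvalue of $\mathcal L$ at $u_i$. Choose a small constant $\tau_*$ so that Lemma \ref{fibre} covers all $d_i\le\tau_*$. By Lemma \ref{local}, for each $k$ and $N^{-1/2}\le\tau\le\tau_*$, the number of $d_i\le\tau$ is of order $n_\tau=N\tau^{3/2}$. Consecutive $d_i\le\tau_*$ differ by at most $N^{-1/2}$.

For the projections of Lemma \ref{local},
\[
\|\cW(\Pi(E))\|_F^2=\E_\Gamma\langle\cW(\Gamma),\Pi(E)-\bar\Pi(E)\rangle^2 .
\]
By that lemma and \eqref{basic}, the supremum over $E$ has expectation at most $N^{1+\epsilon}$. Markov's inequality gives a bound of the same form under $\mu$, with probability tending to one. For the rest of the proof, expectations are under $\mu$, and $\lesssim$ ignores arbitrarily small powers of $N$.

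\emph{Step 1: second moments.} Put $M_i=\E u_iu_i^\top$, so that $\|M_i\|\le C/N$. For indices with the same $k$,
\begin{equation}\label{Mlip}
\|M_i-M_j\|_F\le CN^{-1/2}|d_i-d_j|.
\end{equation}
To see this, use the coupling from Lemma \ref{fibre}(iii) in the identity $u^\top Au-v^\top Av=(u-v)^\top A(u+v)$, with $A$ symmetric.

Let $\bar M_\tau$ be the average of the $M_i$ over $d_i\le\tau$, for one $k$. Then $\|\cW\bar M_\tau\|_F\lesssim N^{-1/2}\tau^{-3/2}$. Take $\tau_1=N^{-2/5}$, and use \eqref{Mlip} and $\|\cW M\|_F\le CN\|M\|_F$. This gives
\begin{equation}\label{WM}
\|\cW M_i\|_F\lesssim\sqrt N(\tau_1+d_i).
\end{equation}
For two such averages, doubling $\tau$ changes $\langle\bar M_\tau,\cW\bar M'_\tau\rangle$ by $\lesssim N^{-1}\tau^{-1/2}$. For $\tau\asymp\tau_*$ the quantity itself is $\lesssim N^{-1}$. Summing from $\tau_1$, and using \eqref{Mlip} and \eqref{WM} once more, we obtain
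\begin{equation}\label{MWM}
|\langle M_i,\cW M_j\rangle|\lesssim N^{-4/5}\qquad(d_i,d_j\le\tau_1).
\end{equation}

A \emph{fixed vector of scale $\tau$} means $\sum_{d_i\le\tau}c_iu_i$ with a nonrandom unit vector $(c_i)$. For fixed vectors $x,y,z$, the variance inequality, \eqref{basic} and sign symmetry give
\begin{equation}\label{poinc}
\begin{gathered}
\E\|\cW(xy^\top-\E xy^\top)\|_F^2\le C,\\
\E|W(\cdot,x;y,z)|^2\le CN^{-1}\big\{1+\E\|\cW(xy^\top)\|_F^2+\E\|\cW(xz^\top)\|_F^2\big\}.
\end{gathered}
\end{equation}
Here $\E xy^\top=\sum c_ic_i'M_i$. If at least two of $x,y,z$ have scale $\tau$, then \eqref{WM} yields
\begin{equation}\label{cubic}
\|W(\cdot,x;y,z)\|_{L^2}\lesssim\tau_1+\tau .
\end{equation}

\emph{Step 2: fourth moments.} For $i\ne j$, put
\[
f_{ij}=\E\langle u_iu_i^\top-M_i,\cW(u_ju_j^\top-M_j)\rangle,\qquad f'_{ij}=\E W(u_i,u_i;u_j,u_j).
\]
Both integrands have bounded Hessians in $(u_i,u_j)$ on the unit balls. Their gradients consist of vectors such as $\cW(u_ju_j^\top-M_j)u_i$ and $W(\cdot,u_i;u_j,u_j)$. These have mean zero. Since $\E u_iu_j^\top=0$, the variance inequality and the first line of \eqref{poinc} bound their $L^2$ norms by $CN^{-1/2}$.

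Replace $i$ by an index $i'\ne j$ with the same $k$, and put $\Delta=|d_i-d_{i'}|$. By Lemma \ref{fibre}(iii) and Taylor's formula, $f_{ij}$ and $f'_{ij}$ change by at most $C(N^{-1/2}\Delta+\Delta^2)$. The change of centering from $M_i$ to $M_{i'}$ has no effect, because the other factor has mean zero. We can move the indices in steps with $\Delta\le2N^{-1/2}$. So, for each pair of values of $k$, both quantities vary by at most $CN^{-1/2}\tau$ over $d_i,d_j\le\tau$.

Let $\Pi,\Pi'$ be the projections on the two sets of eigenvectors concerned. The variance inequality gives
\[
\operatorname{Var}\langle A,\Pi'\rangle\le CN^{-1}\E\|(A+A^\top)\Pi'\|_F^2\le Cn_\tau\|A\|_F^2/N^2 .
\]
Hence $\E\|\cW(\Pi'-\E\Pi')\|_F^2\le Cn_\tau$. Also $\|\Pi\|_F^2+\|\Pi'\|_F^2\le Cn_\tau$. By Cauchy--Schwarz, both $\sum f_{ij}$ and $\sum f'_{ij}$ are $O(n_\tau)$; terms with $i=j$ contribute $O(n_\tau)$ as well. The averages are therefore $O(1/n_\tau)$. The choice $\tau=N^{-1/5}$ shows that $f_{ij}$ and $f'_{ij}$ are $O(N^{-7/10})$ in this range.

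Together with \eqref{MWM}, this bounds $\E W(u_i,u_j;u_i,u_j)$ and $\E W(u_i,u_i;u_j,u_j)$ by $CN^{-7/10}$, for distinct indices with $d_i,d_j\le\tau_1$. For equal indices, let $u,v$ be neighbouring eigenvectors in this range. By Lemma \ref{fibre}(iii) and \eqref{cubic}, the means of $W(u)$, $W(v)$ and $W((u+v)/\sqrt2)$ differ by $\lesssim N^{-9/10}$. The last mean equals
\[
\tfrac14\E\{W(u)+W(v)+4W(u,v;u,v)+2W(u,u;v,v)\},
\]
so $\E W(u)=O(N^{-7/10})$ too.

Indices with $d_i,d_j\le\tau$ can be exchanged with leading indices at a cost $\lesssim\tau_1\tau+\tau^2$. Under sign symmetry only paired indices contribute to a fourth moment. Thus, for $\tau\ge\tau_0$, fixed $x,y,z$ of scale $\tau$ and any fixed $w$,
\begin{equation}\label{mean}
|\E W(w,x;y,z)|\lesssim N^{-7/10}+\tau^2\lesssim\tau^{3/2}.
\end{equation}

\emph{Step 3: suprema.} Let $\tau_0\le\tau\le\tau'\le\tau_*$. Let $\Xi_\tau$ be the supremum of $|W(\cdot,x;y,z)|$ over unit vectors in $\mathcal E_\tau$. For fixed vectors this norm is $C$-Lipschitz. By \eqref{cubic} and Lemma \ref{fibre}(ii), its $L^{n_\tau}$ norm is $\lesssim\tau^{3/4}$. By multilinearity, the supremum is at most twice the maximum over a net of $e^{Cn_\tau}$ coefficient triples. Hence $\|\Xi_\tau\|_{L^{n_\tau}}\lesssim\tau^{3/4}$.

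For fixed $x,y,z$ of scale $\tau$, let $\psi$ be the maximum of $W(w,x;y,z)$ over unit $w\in\mathcal E_{\tau'}$. Then $\psi^2=\sum_{d_i\le\tau'}W(u_i,x;y,z)^2$. By \eqref{mean}, the squared means of the $W(u_i,x;y,z)$ sum to $\lesssim\tau^3$. By \eqref{cubic}, each has variance $\lesssim\tau^{3/2}/N$. So $\|\psi\|_{L^2}\lesssim(\tau\tau')^{3/4}$. Since $|\nabla\psi|\le4\Xi_{\tau'}$,
\[
\|\psi\|_{L^{n_\tau}}\le\|\psi\|_{L^2}+C\tau^{3/4}\|\Xi_{\tau'}\|_{L^{n_{\tau'}}}\lesssim(\tau\tau')^{3/4}.
\]
The same net and Markov's inequality prove the claim, simultaneously for dyadic $\tau,\tau'\le\tau_*$. For $\tau'\ge\tau_*/2$ use the bound on $\Xi_\tau$. For $\tau\ge\tau_*/2$ the claim is trivial.
\end{proof}

The last lemma is the first-order inequality. We reveal a small amount of information about the maximizer, as in the measure decompositions of \cite{Eldan,EM}, and pay for it by mutual information, as in \cite{RZ}. After this conditioning, the quartic form $Q$ behaves as though the maximizer were Gaussian.

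\begin{lemma}\label{macro}
For every $C_0$ there is $\gamma>0$ such that, with probability tending to one, for all $|x|\le C_0$,
\[
x^\top\cH x-\tfrac14Q(x)-\tfrac\gamma4W(x)\le qE_+^2+CN^{-1/20}.
\]
\end{lemma}
\begin{proof}
The left side depends only on the products $a_kb_k^\top$. So there is a measurable maximizer $x$ with $|a_k|=|b_k|$ for all $k$. By Gaussian concentration it suffices to bound the expected maximum.

\emph{Step 1: conditioning.} By \eqref{basic}, the set $\{\cS(vv^\top):|v|\le C_0\}$ has Gaussian width $O(\sqrt{N\log N})$. By Sudakov's inequality it has an $N^{1/4}$-net in Frobenius norm with log-cardinality $O(\sqrt N\log N)$. The same holds for $\cS_0$.

Let $\cG_u$ be generated by the net points nearest to $\cS(xx^\top)$ and $\cS_0(xx^\top)$, and by the path $(vx+B_v)_{v\le u}$, where $B$ is an independent Brownian motion. Let $m_u$ and $\Omega_u$ be the conditional mean and covariance of $x$. The filtering identity \cite{EM} states that $\frac d{du}\E|x-m_u|^2=-\E\|\Omega_u\|_F^2$. Averaging over $u\le N^{9/10}$ gives a deterministic such $u$ with
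\begin{equation}\label{pin}
\E\|\Omega_u\|_F^2\le CN^{-9/10},\qquad\E|m_{u'}-m_u|^2\le CN^{-1/10},\quad u'=u+3N^{4/5}.
\end{equation}
The mutual information between $\cZ$ and $\cG_u$ is at most $CN^{9/10}$. Write $m=m_u$, $\Omega=\Omega_u$, $\bar\Omega=\Omega+mm^\top$ and $y=x-m$. By \eqref{pin}, every $\cG_{u'}$-measurable vector $v$ satisfies
\begin{equation}\label{orth}
|\E\langle y,v\rangle|\le CN^{-1/20}\|v\|_{L^2}.
\end{equation}

\emph{Step 2: the quartic form.} By \eqref{basic} and \eqref{pin},
\[
\E\|\cS(my^\top)\|_F^2\le CN\,\E\|\Omega\|\le CN^{11/20}.
\]
The net gives $\|\cS(xx^\top-\bar\Omega)\|_F\le2N^{1/4}$. Hence $\E\|\cS(yy^\top-\Omega)\|_F^2\le CN^{11/20}$.

The increments of the path on $[u,u']$ provide three $\cG_{u'}$-measurable vectors $w_i=y+N^{-2/5}\xi_i$. The $\xi_i$ are independent standard Gaussian vectors, independent of $(x,\cG_u)$. Expanding in the $\xi_i$, and using \eqref{basic} and the two bounds above, we find in $L^2$
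\begin{align*}
Q(\cdot,w_1;w_2,w_3)-\cS(\Omega)(w_2+w_3)&=Q(\cdot,y;y,y)-2\cS(\Omega)y+O(N^{-1/8}),\\
Q(\cdot,m;w_2,w_3)&=Q(\cdot,m;y,y)+O(N^{-1/8}).
\end{align*}
Indeed, the largest error terms are $N^{-2/5}\cS(yy^\top-\Omega)\xi_i$ and $N^{-2/5}\cS(my^\top)\xi_i$, and all others are $O(N^{-1/5})$.

Apply \eqref{orth} to the two left sides. Also use $\E Q(m,m;m,y)=0$ and $|\E Q(m,m;y,y)|\le C\E\|\Omega\|_F$. We obtain
\begin{equation}\label{wick}
\tfrac14\E Q(x)=\E\mathcal Q+O(N^{-1/20}),\quad
\mathcal Q=\tfrac14Q(m)+m^\top\cS(\Omega)m+\tfrac12\langle\Omega,\cS\Omega\rangle .
\end{equation}
The same holds for $Q_0$, with the corresponding quantity $\mathcal Q_0$.

\emph{Step 3: the quadratic form.} Apply (F1) with $A=-M^{-1}-\cS(M)/N$. For each fixed positive definite $M$, the excess of $\lambda_{\max}(\cH+A)$ over $CN^{-1/4}\log N$ has a sub-Gaussian tail at scale $N^{-1/2}$. Now let $M$ be $\cG_u$-measurable. The Donsker--Varadhan inequality and the information bound give $\E\lambda_{\max}(\cH+A)_+\le CN^{-1/20}$. With $P=\cS(\bar\Omega)$, it follows that
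\[
\E x^\top\cH x\le\E\{\Tr M^{-1}\bar\Omega+N^{-1}\Tr MP\}+CN^{-1/20}.
\]
The infimum over $M$ of the expression in braces is $2N^{-1/2}\|P^{1/2}\bar\Omega^{1/2}\|_1$. Replacing $\bar\Omega^{1/2}$ by $Y=\Omega^{1/2}$ costs at most $2N^{-1/2}|P^{1/2}m|$. So
\begin{equation}\label{energy}
\E x^\top\cH x\le2N^{-1/2}\,\E\Tr\Psi^{1/2}+CN^{-1/20},\qquad\Psi=Y^\top PY .
\end{equation}

\emph{Step 4: a deterministic inequality.} By continuity we may assume that $\Omega$ is invertible. Let $Y_a$ and $Y_b$ consist of the rows of $Y$ in all $a$-blocks and all $b$-blocks. Let $\Pi$ be the projection on the row space of $Y_a$, which has rank $qK$. Put $\Delta=E_+(\Pi/\sqrt K+\Pi^\perp/\sqrt L)$. Then $N^{-1/2}\Tr\Delta=qE_+^2$, and
\[
2\Tr\Psi^{1/2}=\Tr\Delta+\Tr\Delta^{-1}\Psi-\|\Delta^{-1/2}(\Psi^{1/2}-\Delta)\|_F^2 .
\]
Hold $Y$ fixed, and put $\mathcal Y=Y^\top\cZ Y$ and $\phi=\E\|\Pi\mathcal Y\Pi\|_F^2$. We have $\Psi=\E\mathcal Y^2+Y^\top\cS(mm^\top)Y$. Since $\Pi^\perp\mathcal Y\Pi^\perp=0$, the traces of $\Pi\,\E\mathcal Y^2$ and $\Pi^\perp\E\mathcal Y^2$ are $(\langle\Omega,\cS\Omega\rangle+\phi)/2$ and $(\langle\Omega,\cS\Omega\rangle-\phi)/2$. Therefore
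\[
N^{-1/2}\Tr\Delta^{-1}\Psi\le\tfrac12\langle\Omega,\cS\Omega\rangle-\frac{E_-}{2E_+}\phi+\frac{m^\top\cS(\Omega)m}{E_+}.
\]
As $E_+\ge1+c$, we conclude that
\begin{equation}\label{deficit}
\begin{aligned}
\delta^2&:=qE_+^2-2N^{-1/2}\Tr\Psi^{1/2}+\mathcal Q\\
&\ge c\big\{m^\top\cS(\Omega)m+E_-\phi+\|\Psi^{1/2}-\Delta\|_F^2\big\}.
\end{aligned}
\end{equation}

\emph{Step 5: stability.} Put $\delta'=\delta+1/N$. We show that
\begin{equation}\label{stab}
|\mathcal Q-\mathcal Q_0|\le C\delta'^2\qquad\text{whenever }\|\Omega\|\le c .
\end{equation}
The left side is bounded, so we may assume that $\delta$ is small. Write $\Psi^{1/2}=OP^{1/2}Y$ with $O$ orthogonal.

Setting the rows of one block of $Y$ to zero lowers the rank by at least $K$. The matrix $\Delta$ is at Frobenius distance at least $c$ from every matrix of that lower rank. By \eqref{deficit}, every diagonal block of $\Omega$ therefore has trace at least $c$.

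On each block, $\cS_0(M)$ is the identity times the trace of $M$ on the partner block. Its remaining part has norm at most $\|M\|$. Also $\cS-t\cS_0$ is a positive map. Hence $P\succeq\cS(\Omega)\succeq cI$, and \eqref{deficit} gives $|m|\le C\delta$. Comparison with $\Sigma=tI$ also gives
\[
\phi\ge2t\sum_k\|Y_{a_k}\|_F^2\|Y_{b_k}\Pi\|_F^2\ge c\|Y_b\Pi\|_F^2,
\]
so that $E_-\|Y_b\Pi\|_F\le C\delta$.

Let $D$ equal $KI$ on the $a$-blocks and $LI$ on the $b$-blocks. The matrix $D^{1/2}Y-E_+Y\Delta^{-1}$ has zero $a$-rows, and its $b$-rows are $\sqrt NE_-Y_b\Pi$. By \eqref{deficit}, $\|Y\Delta^{-1}-P^{-1/2}O^\top\|_F\le C\sqrt N\delta$. Thus $Y$ is within $C\delta$ of $E_+D^{-1/2}P^{-1/2}O^\top$ in Frobenius norm. With $R=P/E_+$ and $\mathcal U(M)=\cS(D^{-1/2}MD^{-1/2})$, this yields
\begin{equation}\label{fixed}
\|\bar\Omega-E_+D^{-1/2}R^{-1}D^{-1/2}\|_1\le C\delta,\qquad\|R-\mathcal U(R^{-1})\|\le C\delta .
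\end{equation}

By balance, $\mathcal U$ is a positive unital map. It is a convex combination, with weights $t$ and $1-t$, of its version for $\Sigma=I$ and another such map. Let $r_-\le r_+$ be the extreme eigenvalues of $R$, which lie in $[c,C]$. Let $\tr_B$ be the normalized trace on a block $B$. Then \eqref{fixed} implies
\[
r_-\ge1/r_+-C\delta,\qquad r_+\le t\max_B\tr_BR^{-1}+(1-t)/r_-+C\delta' .
\]
So $r_+r_-=1+O(\delta')$, and some block $B$ has $\tr_BR^{-1}\ge1/r_--C\delta'$. Since $R-r_-I\preceq C(r_-^{-1}I-R^{-1})$, this block has $\tr_BR\le r_-+C\delta'$.

By balance, $E_+\tr_BR$ is the trace of $\bar\Omega$ on the partner of $B$. This equals its trace on $B$, because $|a_k|=|b_k|$. By \eqref{fixed}, $\tr_BR=\tr_BR^{-1}+O(\delta)$. Hence $r_-\ge1/r_--C\delta'$, and so $\|R-I\|\le C\delta'$. Using \eqref{fixed} again, $\|\Omega-E_+D^{-1}\|_1\le C\delta'$. Since $\cW(D^{-1})=0$ and $|m|\le C\delta$, \eqref{stab} follows from \eqref{basic}.

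By \eqref{wick} and \eqref{energy}, the expected maximum is at most
\[
qE_+^2-\E\delta^2+\gamma\E|\mathcal Q-\mathcal Q_0|+CN^{-1/20}.
\]
The event $\|\Omega\|>c$ has probability $O(N^{-9/10})$ by \eqref{pin}. For small fixed $\gamma$, \eqref{stab} completes the proof.
\end{proof}

\textbf{Proof for Theorem \ref{gauss}.} By Lemma \ref{fibre}, it suffices to show that $|J_S/N-\sum_{k\in S}\lambda_k^2|\le N^{-0.69}$ with probability tending to one. A subfamily of the $Z_k$ satisfies the same hypotheses, so we take $S=\{1,\dots,q\}$. Write $\theta_k=\sqrt Na_kb_k^\top$ with $|a_k|=|b_k|$. The objective, divided by $N$, is
\begin{equation}\label{obj}
x^\top\cH x-\tfrac14Q(x)=\sum_k\lambda_k^2-e(x)-\tfrac14W(x),
\end{equation}
where
\[
e(x)=x^\top\mathcal Lx+\sum_k(|x_k|^2/2-\lambda_k)^2 .
\]

{\bf Lower bound:} Take $x_k=\sqrt{2\lambda_k}\,u_{k,1}$. Then $e(x)=0$, and $|W(x)|\le CN^{-7/10+\epsilon}$ by Lemma \ref{quartic}.

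{\bf Upper bound:} For every $x$ we have $Q_0(x)\le\sum_k|x_k|^4$. So Lemma \ref{macro} gives
\begin{equation}\label{coarse}
e(x)+\tfrac{1+\gamma}4W(x)\ge-CN^{-1/20}\qquad\text{for all }|x|\le C_0 .
\end{equation}
Let $x$ now maximize \eqref{obj}. It is bounded, since $Q(x)\ge c|x|^4$ when $|a_k|=|b_k|$. The lower bound gives $e(x)+W(x)/4\le N^{-0.69}$. With \eqref{coarse}, this shows that
\[
\bar e:=e(x)+N^{-0.69}\le CN^{-1/20}.
\]
We magnify the part of $x$ that lies away from the spectral edge until the error in \eqref{coarse} becomes negligible.

Put $\tau_j=2^j\tau_0$. For a vector $v$, let $v^{(0)}$ be its projection on $\mathcal E_{\tau_0}$, and $v^{(j)}$ its projection on $\mathcal E_{\tau_j}\ominus\mathcal E_{\tau_{j-1}}$. Define $[v]=\sum_j\tau_j^{3/4}|v^{(j)}|$. There are $O(\log N)$ scales, so Lemma \ref{quartic} and the symmetries of $W$ give
\begin{equation}\label{multi}
|W(v_1,v_2;v_3,v_4)|\le N^{2\epsilon}\sum_{i<j}[v_i][v_j]\prod_{l\ne i,j}|v_l| .
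\end{equation}
For $v\in\mathcal E_\tau$, summing a geometric series gives $[v]\le C\{N^{-0.35}|v|+\tau^{1/4}(v^\top\mathcal Lv)^{1/2}\}$.

Set $\zeta=N^{-1/60}$, $\tau=\zeta^{1/3}$ and $s=\zeta/\sqrt{\bar e}\ge1$. Write $x=y+w$ with $y\in\mathcal E_\tau$ and $w\perp\mathcal E_\tau$. Then
\[
[y]\le N^{-c}\sqrt{\bar e},\qquad[w]\le C\sqrt{\bar e},\qquad|w|\le\sqrt{\bar e/\tau}.
\]
Expand $W(y+sw)=\sum_{i=0}^4p_is^i$. For small $\epsilon$, \eqref{multi} gives $|p_0|+|p_1|=o(\bar e)$. Trivially $|p_3|\le C|w|^3$ and $|p_4|\le C|w|^4$. As $(s|w|)^3\le\zeta^{5/2}$, we get
\[
W(y+sw)=s^2W(x)+o(\zeta^2).
\]

Obtain $x'$ from $y+sw$ by rescaling each of its $q$ parts so that $|x_k'|^2=2\lambda_k$. The factors are $1+O(N^{-c})$, and the rescaling commutes with $\mathcal L$. Since $[y+sw]\le C\zeta$, \eqref{multi} shows that $W$ changes by $o(\zeta^2)$. Also
\[
e(x')=x'^\top\mathcal Lx'\le\{1+o(1)\}s^2e(x)\le\{1+o(1)\}\zeta^2 .
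\]
Apply \eqref{coarse} to $x'$ and divide by $s^2$. Because $N^{-1/20}=o(\zeta^2)$, we obtain
\[
-\tfrac14W(x)\le\frac{1+o(1)}{1+\gamma}\,\bar e\le e(x)+N^{-0.69}.
\]
By \eqref{obj}, this is the required upper bound.\qed

\medskip

\textbf{Proof for Theorem \ref{wilks}.} Let $\mathcal V$ be the orthogonal sum, in $L_2([0,1]^{p+1})$, of $\mathcal A$ and the $p$ spaces $\mathcal A\otimes\mathcal B$ in the variables $(u,x_k)$. Using orthonormal bases, we identify $\theta\in\mathcal V$ with a vector $\theta_0$ and $K\times L$ matrices $\theta_1,\dots,\theta_p$. Let $\Phi_t$ be the basis vector evaluated at $(t/T,\mathbf X_{t,T})$. Then $|\Phi_t|\le CK$. Put $\hat\Sigma=T^{-1}\sum_t\Phi_t\Phi_t^\top$ and $\|v\|_*=|v_0|+\sum_k\|v_k\|$.

Let $m^*$ be obtained from the true regression function $m_0$ by replacing each component by its $L_2$ projection $\alpha_k^*$ or $\beta_k^*$. Put $b=m_0-m^*$ and $b_t=b(t/T,\mathbf X_{t,T})$. These projections are bounded in the supremum norm \cite{deBoor}, so $\|b\|_\infty\le CK^{-r}$. The residual sum of squares at $m^*+\sigma T^{-1/2}\theta$ equals that at $m^*$ minus $\sigma^2$ times
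\begin{equation}\label{ls}
2\langle\hat Z,\theta\rangle-\langle\theta,\hat\Sigma\theta\rangle,\qquad\hat Z=T^{-1/2}\sum_t\Phi_t(\varepsilon_t+b_t/\sigma).
\end{equation}

{\bf Design matrix:} Consider $n\ge\log T$ consecutive centered vector functions $\xi_t$ of $\mathbf X_{t,T}$, of dimension polynomial in $T$, with $|\xi_t|\le B$. By (A2),
\begin{equation}\label{mix}
\E\Big|\sum_t\xi_t\Big|^{2j}\le C_j(B^2n\log T)^j .
\end{equation}
To see this, expand the power. Terms with an index at distance more than $C_j\log T$ from all others are negligible, by the mixing covariance inequality applied coordinatewise. There are $O((n\log T)^j)$ other terms.

Apply \eqref{mix} to the Gram matrix of the restriction of $\mathcal V$ to one knot interval in time, in an orthonormal basis of that restriction. Here $n\asymp T/K$ and $B\le CK^2/T$. The Frobenius error has $L^{2j}$ norm $O(\sqrt{K^3\log T/T})$, which is polynomially small. A union bound over the intervals gives $\|\hat\Sigma-\E\hat\Sigma\|=o_p(1)$. By (A1), and since Riemann sums of squared splines have relative error $O(K/T)$, the eigenvalues of $\E\hat\Sigma$ lie in $[c,C]$. So do those of $\hat\Sigma$, with probability tending to one.

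{\bf Approximation error term:} We show that
\begin{equation}\label{bias}
\Big|T^{-1/2}\sum_t\Phi_tb_t\Big|=o_p(K^{-1/6}).
\end{equation}
The left side is at most $\|\hat\Sigma\|^{1/2}\sqrt T\|b\|_\infty$, which suffices under (A5)(a).

Under (A5)(b), \eqref{mix} bounds the centered sum by $O_p(K^{1-r}\sqrt{\log T})$. The inner product of the mean with a unit $\theta\in\mathcal V$ is $\sqrt T\int b\theta f+O(K/\sqrt T)$. Now $b$ is a sum of the terms $\alpha_0-\alpha_0^*$, $(\alpha_k-\alpha_k^*)\beta_k$ and $\alpha_k^*(\beta_k-\beta_k^*)$. Each is orthogonal to all splines in one variable, and $\theta$ is a spline in that variable. The product of a spline $a$ and a Lipschitz function is within $C\|a\|_{L_2}/K$ of the spline space: multiply each B-spline coefficient by a value of the function on its support. Hence $|\int b\theta f|\le CK^{-r-1}$, and \eqref{bias} follows from (A5)(b).

{\bf Stochastic error term:} Condition on the covariates. We use the martingale embedding of Eldan, Mikulincer and Zhai \cite{EMZ}. Write $\varepsilon_t=B_t(\tau_t)$ by independent Skorokhod embeddings. The $\tau_t$ have mean one and all moments. Put
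\[
\phi_t=(T\hat\Sigma)^{-1/2}\Phi_t,\qquad G_s=\sum_t\phi_t\phi_t^\top1(\tau_t>s),\qquad g_s=P(\tau_t>s).
\]
Then $\E G_s=g_sI$, and $\sum_t\phi_t\varepsilon_t=\int G_s^{1/2}dB_s$ for a vector Brownian motion $B$. The vector $Z=\hat\Sigma^{1/2}\int g_s^{1/2}dB_s$ has law $N(0,\hat\Sigma)$.

Let $d=K^2\log T/T$. The matrix Bernstein inequality bounds $\|G_s-g_sI\|$ in $L^2$ by $C(\sqrt{g_sd}+d)$. Since $(\sqrt a-\sqrt g)^2\le\min\{(a-g)^2/g,|a-g|\}$,
\[
\E\|G_s^{1/2}-g_s^{1/2}I\|^2\le C\min(d,Tg_s).
\]
The integral over $s$ is $O(T^\epsilon d)$ for every $\epsilon>0$. So the difference of the two martingales has quadratic variation $O_p(T^\epsilon d)$, simultaneously in all unit directions. The norm $\|\cdot\|_*$ is controlled by a net of $e^{CK}$ directions. The exponential martingale inequality therefore bounds this norm of the difference by $O_p(\sqrt{KT^\epsilon d})$. By (A5) and \eqref{bias},
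\begin{equation}\label{couple}
\|\hat Z-Z\|_*=o_p(K^{-1/6}),\qquad\|Z\|_*=O_p(\sqrt K).
\end{equation}

{\bf Reduction to Theorem \ref{gauss}:} Every admissible $\theta$ in \eqref{ls} has matrix components of rank at most two. So \eqref{ls} is at most $O_p(\sqrt K)|\theta|-c|\theta|^2$.

Let $S\supseteq S_0$. Then $\theta=0$ is admissible, and maximizers satisfy $|\theta|=O_p(\sqrt K)$. By \eqref{couple}, replacing $\hat Z$ by $Z$ changes the maximum by $o_p(K^{1/3})$.

For $k\in S_0$, the component $\theta_k$ ranges over the rank-one matrices, recentered at a point of norm $\asymp\sqrt T$. On a ball of radius $O(\sqrt K)$, this set and its tangent space are within $O(K/\sqrt T)$ of each other. The discrepancies have rank at most four. Replacing each such set by its tangent space therefore changes the maximum by $O_p(K^{3/2}/\sqrt T)=o_p(1)$.

Now maximize over $\theta_0$ and these tangent spaces. This produces a term that does not depend on $S$. What remains is exactly $J_{S\setminus S_0}$ for the residual scores of the absent terms. Their conditional covariance is a Schur complement of a compression of $\hat\Sigma$, so its eigenvalues lie in $[c,C]$. Theorem \ref{gauss}, applied conditionally on the covariates, gives
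\[
(RSS_S-RSS_{S'})/\sigma^2=\sum_{k\in S'\setminus S}\ell_k+o_p(K^{1/3}).
\]
Since $RSS_S/(T\sigma^2)=1+O_p(T^{-1/2}+K^{-2r}+K/T)$, passing to logarithms adds only $o_p(1)$. The joint limit follows from \cite{Johnstone}.

If $S\not\supseteq S_0$, every admissible $\theta$ has $|\theta|\ge c\sqrt T$. Then \eqref{ls} is at most $-cT$ with probability tending to one, which proves the last assertion.\qed

\medskip

\textbf{Proof for Theorem \ref{select}.} Since $\pi_T=o(T)$, the last assertion of Theorem \ref{wilks} excludes every $S\not\supseteq S_0$. For $S\supseteq S_0$, the criterion minus its value at $S_0$ equals
\[
\sum_{k\in S\setminus S_0}(\pi_T-\ell_k)+o_p(\sigma_{K,L}).
\]
As $F_1$ is continuous, $\hat S\setminus S_0=\{k\notin S_0:\ell_k>\pi_T\}$ with probability tending to one. The $\ell_k$ are independent, and $P(\ell_k>\pi_T)\to1-F_1(v)$.\qed

\end{document}
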